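# A Short Consistency Proof for One-Shot Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Indyk, Wagner and Woodruff (NeurIPS 2021) introduced 1Shot2Vec, an algorithm that builds a sparse sketching matrix from singular vectors of random row blocks of a matrix $A$. Their main theorem states that two runs, each with $\mathrm{poly}(k\log(n)/\epsilon)$ blocks, yield a rank-$k$ approximation of $A$ with additive error $\epsilon\|A\|_F^2$.

We give a self-contained proof of about one page, which rests on a single variance computation. The proof also gives a stronger statement: one run with $O(k/\epsilon)$ blocks suffices. This is optimal for 1Shot2Vec up to a constant factor when $k\ge3$.

## 1 Introduction

In low rank approximation (LRA), we seek a matrix of rank at most $k$ that is close to a given $A\in\mathbb R^{n\times d}$. Sketching algorithms save time and space by searching only within the row space of $SA$, where $S$ is a matrix with few rows. Classically $S$ is random and independent of the input, while *data-driven* algorithms [8] fit $S$ to past inputs.

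**One-shot sketching.** The 1Shot2Vec algorithm of Indyk, Wagner and Woodruff [9] fits $S$ to a single matrix. It hashes the rows into $m$ blocks and selects two left singular vectors from each block: the top one and a random one. The main theorem of [9] is that this algorithm is *consistent*, meaning that the sketch works well on the matrix it was built from.

**Consistency theorem** ([9, Theorem 2.1]). *Run 1Shot2Vec on $A$ with $m\ge\mathrm{poly}(k\log(n)/\epsilon)$ blocks, and again with $m'=O(\mathrm{poly}(k\log(n)/\epsilon)\cdot m)$ blocks. Stack the outputs into a matrix $S$. With probability at least $0.99$,*

$$\|A-\mathrm{SCW}(S,A)\|_F^2\le\|A-A_k\|_F^2+\epsilon\|A\|_F^2. \tag{1}$$

Here $A_k$ is an optimal rank-$k$ approximation, and $\mathrm{SCW}(S,A)$ is the approximation computed from the sketch (see Section 1.2).

**The existing proof.** The argument in [9] sorts the rows of $A$ into three classes by norm. Heavy rows are shown to be isolated by the hashing and close to the top singular vectors of their blocks. Light rows are treated with the projection-cost preserving sketches of [1], followed by an iterative recovery of each top direction. Medium rows require a balls-into-bins bound and the second run. Ten auxiliary accuracy parameters coordinate these steps.

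### 1.1 Our Results

We prove the consistency theorem without any of these steps. All rows are treated alike, and the only tools are the singular value decomposition (SVD), additivity of variance and Markov's inequality.

We show that one run with $m$ blocks has expected additive error at most $(k/m)\|A\|_F^2$. Hence (1) holds with probability $0.99$ once $m\ge100k/\epsilon$, with no dependence on $n$ and no need for the second run. The same proof covers the one-vector variant of the algorithm that is analyzed in the supplement of [9]. A separate example shows that the rate $k/m$ is tight for 1Shot2Vec.

The other theorem of [9] concerns a different algorithm, FewShotSGD, and is described there as implicit in earlier work. We do not revisit it.

### 1.2 Preliminaries

**Notation.** The rows of $A$ are $a_1,\dots,a_n$. For $I\subseteq[n]$ and $x\in\mathbb R^n$, we write $A_I$ and $x_I$ for the restrictions to the rows and coordinates in $I$. Vector norms are Euclidean. We assume $1\le k\le\min(n,d)$, and let $U_k$ be the matrix whose columns $u_1,\dots,u_k$ are the top $k$ left singular vectors of $A$. By the Eckart–Young theorem, $A_k=U_kU_k^\top A$ minimizes $\|A-X\|_F$ over all $X$ of rank at most $k$.

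**The SCW algorithm.** Let the columns of $V$ be an orthonormal basis for the row space of $SA$. Then $\mathrm{SCW}(S,A)=[AV]_kV^\top$, where $[AV]_k$ is an optimal rank-$k$ approximation of $AV$. The output has rank at most $k$, so its *excess error*

$$\Delta(S)=\|A-\mathrm{SCW}(S,A)\|_F^2-\|A-A_k\|_F^2$$

is nonnegative.

### 1.3 Related Work

Our proof combines two classical ideas. The first is due to Frieze, Kannan and Vempala [7] (see also [6]). They analyze sampling rows by squared length by constructing unbiased estimates of $u_1^\top A,\dots,u_k^\top A$ in the span of the sample. Lemma A.1 below is their reduction, together with the known optimality of SCW within a row space [5]. Lemma A.2 adapts their variance calculation to singular vectors.

The second idea comes from survey sampling. Rao, Hartley and Cochran [11] split a population into random groups and draw one unit from each group with probability proportional to size. The variance of their estimator is governed by the probability that two units share a group. Our contribution is to observe that 1Shot2Vec can be analyzed as such a scheme, although it samples singular vectors that themselves depend on the partition.

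Unbiased matrix estimates formed by sampling terms of the SVD have also been used before, for example in [2, 4].

Among follow-ups to [9], the papers [3, 12] prove generalization bounds for learned sketches. Li et al. [10] obtain relative error for a different algorithm, which adds rows sampled by ridge leverage scores. We know of no earlier proof of the consistency theorem other than the one in [9].

## 2 Consistency of One-Shot Sketching

### 2.1 The Algorithm and Its Guarantee

Two versions of the algorithm appear in [9]. We describe them together, using a parameter $t\in\{0,1\}$ for the number of top singular vectors that are always kept.

---

**Algorithm 1:** One-shot sketch [9]

**Input:** $A\in\mathbb R^{n\times d}$, a number of blocks $m$, and $t\in\{0,1\}$.

1. Place each $j\in[n]$ in one of the sets $I_1,\dots,I_m$, uniformly and independently.
2. For each of these sets $I$, independently:
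   - Compute an SVD $A_I=\sum_{\ell=1}^r\beta_\ell w_\ell y_\ell^\top$, with $\beta_1\ge\dots\ge\beta_r>0$.
   - Select every index $\ell\le\min(t,r)$.
   - If $r>t$, also select a random index $L\in\{t+1,\dots,r\}$, with $\Pr[L=\ell]=p_\ell=\beta_\ell^2/\tau$, where $\tau=\sum_{\ell>t}\beta_\ell^2$.
   - For each selected $\ell$, output a row of $S$ that equals $w_\ell^\top$ on $I$ and zero elsewhere.

---

The case $t=1$ is 1Shot2Vec [9, Algorithm 2]. The case $t=0$ is the version in [9, Theorem A.1]. When $r\le t$ there is nothing to sample, and the missing rows of $S$ may be filled in arbitrarily.

**Theorem 2.1.** *Let $m\ge1$ and $t\in\{0,1\}$. Let $S$ consist of the rows output by one run of Algorithm 1, together with any additional rows. Then*

$$\mathbb E\,\Delta(S)\le\frac{k\|A\|_F^2-\|A_k\|_F^2}{m}.$$

*In particular, for $\epsilon,\delta>0$ and $m\ge k/(\epsilon\delta)$, inequality (1) holds with probability at least $1-\delta$.*

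Both versions of the consistency theorem follow, for every $m'$: take $\delta=0.01$ and regard the output of the second run as additional rows.

It is remarked in [9] that 1Shot2Vec does not achieve relative error. The next statement makes this quantitative, and shows that Theorem 2.1 loses only a constant factor.

**Proposition 2.2.** *For all $3\le k\le m$, there is a matrix $A$ of rank $k$ on which one run of 1Shot2Vec has $\Delta(S)\ge\frac{k-2}{96m}\|A\|_F^2$ with probability at least $1/2$.*

### 2.2 Overview of Analysis

Reweighting the selected SVD terms of each block gives an unbiased estimate $\hat A$ of $A$, whose rows lie in the row space of $SA$. It suffices to show that $x^\top\hat A$ has small variance for each fixed unit vector $x$.

Sampling by squared singular values bounds the variance contributed by block $I$ by $\|x_I\|^2\|A_I\|_F^2-\|x_I^\top A_I\|^2$. This expression no longer involves the SVD of the block. Moreover, it is a sum over pairs of *distinct* rows in the block. A row never pairs with itself, which is why heavy rows need no special treatment. Each pair shares a block with probability $1/m$, so the total variance is at most $\|A\|_F^2/m$.

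Section A contains the full proof. Section B proves Proposition 2.2 and is not needed for the consistency theorem.

## A Proof of Theorem 2.1

### A.1 Reduction to Estimation

**Lemma A.1.** *If the rows of $\hat A\in\mathbb R^{n\times d}$ lie in the row space of $SA$, then*

$$\Delta(S)\le\sum_{s=1}^k\|u_s^\top(\hat A-A)\|^2.$$

*Proof.* For every matrix $M$ of the same shape as $AV$, the Pythagorean theorem gives

$$\|A-MV^\top\|_F^2=\|A-AVV^\top\|_F^2+\|AV-M\|_F^2.$$

Thus $\mathrm{SCW}(S,A)$ is closest to $A$ among all matrices $MV^\top$ with $\operatorname{rank}M\le k$. Since $\hat A=\hat AVV^\top$, one such matrix is $U_kU_k^\top\hat A$. Finally,

$$A-U_kU_k^\top\hat A=(A-A_k)+U_kU_k^\top(A-\hat A).$$

The two terms on the right have orthogonal column spaces, so the squared Frobenius norm of their sum is $\|A-A_k\|_F^2+\|U_k^\top(A-\hat A)\|_F^2$. $\square$

### A.2 Estimating One Block

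For $x\in\mathbb R^n$ and $I\subseteq[n]$, define

$$\Phi_x(I)=\frac12\sum_{j,j'\in I}\|x_ja_{j'}-x_{j'}a_j\|^2=\|x_I\|^2\|A_I\|_F^2-\|x_I^\top A_I\|^2. \tag{2}$$

The second equality is Lagrange's identity, and follows by expanding the squares. The terms with $j=j'$ vanish.

Fix the partition and a block $I$. In the notation of Algorithm 1, set $\hat A_I=A_I$ if $r\le t$, and otherwise set

$$\hat A_I=\sum_{\ell\le t}\beta_\ell w_\ell y_\ell^\top+\frac{1}{p_L}\,\beta_Lw_Ly_L^\top.$$

Each selected index $\ell$ contributes the row $w_\ell^\top A_I=\beta_\ell y_\ell^\top$ to $SA$. In both cases, therefore, the rows of $\hat A_I$ lie in the row space of $SA$.

**Lemma A.2.** *Conditioned on the partition, $\mathbb E\,\hat A_I=A_I$, and for every $x\in\mathbb R^n$,*

$$\mathbb E\,\|x_I^\top(\hat A_I-A_I)\|^2\le\Phi_x(I).$$

*Proof.* If $r\le t$, the claim holds since $\Phi_x(I)\ge0$. Otherwise, each term $\ell>t$ appears with probability $p_\ell$ and weight $1/p_\ell$, so $\mathbb E\,\hat A_I=A_I$.

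Let $c_\ell=x_I^\top w_\ell$. The random part of $x_I^\top\hat A_I$ is $c_L\beta_Ly_L^\top/p_L$, and its mean is $\sum_{\ell>t}c_\ell\beta_\ell y_\ell^\top$. Since the $y_\ell$ are orthonormal,

$$
\begin{aligned}
\mathbb E\,\|x_I^\top(\hat A_I-A_I)\|^2
&=\sum_{\ell>t}\frac{c_\ell^2\beta_\ell^2}{p_\ell}-\sum_{\ell>t}c_\ell^2\beta_\ell^2
=\sum_{\ell>t}c_\ell^2(\tau-\beta_\ell^2)\\
&\le\sum_{\ell=1}^rc_\ell^2\big(\|A_I\|_F^2-\beta_\ell^2\big)\le\Phi_x(I).
\end{aligned}
$$

The first inequality holds because $\tau$ and every $\beta_\ell^2$ are at most $\|A_I\|_F^2$. The second uses $\sum_\ell c_\ell^2\le\|x_I\|^2$ and $\sum_\ell c_\ell^2\beta_\ell^2=\|x_I^\top A_I\|^2$. $\square$

### A.3 Combining the Blocks

Let $\hat A$ be the $n\times d$ matrix with blocks $\hat A_{I_1},\dots,\hat A_{I_m}$, and fix a unit vector $x\in\mathbb R^n$. Given the partition, the vectors $x_{I_i}^\top(\hat A_{I_i}-A_{I_i})$ are independent, have mean zero, and sum to $x^\top(\hat A-A)$. Their variances therefore add. Applying Lemma A.2 and averaging over the partition gives

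$$\mathbb E\,\|x^\top(\hat A-A)\|^2\le\mathbb E\sum_{i=1}^m\Phi_x(I_i)=\frac{\Phi_x([n])}{m}=\frac{\|A\|_F^2-\|x^\top A\|^2}{m}. \tag{3}$$

The first equality holds because each pair $j\ne j'$ lands in a common block with probability $1/m$. The second is (2) with $I=[n]$.

Sum (3) over $x=u_1,\dots,u_k$. Since $\sum_{s\le k}\|u_s^\top A\|^2=\|A_k\|_F^2$, Lemma A.1 yields

$$\mathbb E\,\Delta(S)\le\frac{k\|A\|_F^2-\|A_k\|_F^2}{m}.$$

As $\Delta(S)\ge0$, Markov's inequality shows that $\Delta(S)>\epsilon\|A\|_F^2$ has probability at most $k/(\epsilon m)$. This is at most $\delta$ when $m\ge k/(\epsilon\delta)$, which proves Theorem 2.1. $\square$

## B Proof of Proposition 2.2

Let $\eta=1/(16m)$. Let the rows of $A$ be $N$ copies of each of the vectors

$$e_1,\ e_2,\ \sqrt\eta\,e_3,\ \dots,\ \sqrt\eta\,e_k\in\mathbb R^k.$$

Then $A_k=A$ and $\|A\|_F^2\le3N$. By the law of large numbers, we can choose $N$ so that with probability at least $3/4$, every block receives between $2N/(3m)$ and $4N/(3m)$ copies of each vector. Fix such a partition.

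For every block, $A_I^\top A_I$ is diagonal. Its first two diagonal entries are at least $2N/(3m)$, and the others are positive and at most $4\eta N/(3m)$. Hence $y_1,y_2$ span the same plane as $e_1,e_2$, and

$$\Pr[L\ge3]\le\frac{\sum_{\ell\ge3}\beta_\ell^2}{\beta_2^2}\le2\eta(k-2).$$

Let $Z$ be the number of blocks with $L\ge3$. Then $\mathbb EZ\le(k-2)/8$, so by Markov's inequality $Z\le(k-2)/2$ with probability at least $3/4$.

The row space of $SA$ is the sum of $\mathrm{span}(e_1,e_2)$ and a subspace $W\subseteq\mathrm{span}(e_3,\dots,e_k)$ with $\dim W\le Z$. Whenever $Z\le(k-2)/2$, we therefore have

$$\Delta(S)\ge\|A-AVV^\top\|_F^2=N\eta\,(k-2-\dim W)\ge\frac{N(k-2)}{32m}\ge\frac{k-2}{96m}\|A\|_F^2.$$

Overall this happens with probability at least $(3/4)^2>1/2$. $\square$

## References

[1] A. Bakshi and D. P. Woodruff. Sublinear time low-rank approximation of distance matrices. *NeurIPS*, 2018.

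[2] L. P. Barnes, S. Cameron and B. Howard. On unbiased low-rank approximation with minimum distortion. arXiv:2505.09647, 2025.

[3] P. Bartlett, P. Indyk and T. Wagner. Generalization bounds for data-driven numerical linear algebra. *COLT*, 2022.

[4] H. Wang, S. Sievert, S. Liu, Z. Charles, D. Papailiopoulos and S. Wright. ATOMO: Communication-efficient learning via atomic sparsification. *NeurIPS*, 2018.

[5] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[6] A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247, 2006.

[7] A. Frieze, R. Kannan and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51(6):1025–1041, 2004.

[8] P. Indyk, A. Vakilian and Y. Yuan. Learning-based low-rank approximations. *NeurIPS*, 2019.

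[9] P. Indyk, T. Wagner and D. P. Woodruff. Few-shot data-driven algorithms for low rank approximation. *NeurIPS*, 2021, with supplementary material.

[10] Y. Li, H. Lin, S. Liu, A. Vakilian and D. P. Woodruff. Learning the positions in CountSketch. arXiv:2306.06611, 2023.

[11] J. N. K. Rao, H. O. Hartley and W. G. Cochran. On a simple procedure of unequal probability sampling without replacement. *Journal of the Royal Statistical Society, Series B*, 24(2):482–491, 1962.

[12] S. Sakaue and T. Oki. Improved generalization bound and learning of sparsity patterns for data-driven low-rank approximation. arXiv:2209.08281, 2022.
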